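# Dictionary size and the limits of synthetic approximation for high-dimensional clustered logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized synthetic heterogeneous-effects LASSO (GSHEL) of Ye et al. (2026) adjusts for cluster effects with a dictionary of cluster-constant columns built without the outcomes. With $p$ covariates and $m$ clusters, it attains the oracle rate $\lambda=\sqrt{\log p/m}$ when the unexplained heterogeneity has root mean square $\Delta=O(\lambda)$. We determine how far a better dictionary can relax this requirement in logistic regression with a bounded, well-conditioned design, fixed cluster size and fixed sparsity $k\ge2$. For $\Delta\le(\log m)^{-3/2}$, any normalized dictionary of $p_0$ columns that is penalized above the noise level has worst-case $\ell_1$ error at least of order
$$\lambda+\Delta^2+\min\Big\{\Delta,\ \lambda\sqrt{p^{k+1}/p_0}\Big\}.$$
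Keeping the oracle rate when $\Delta\gg\lambda$ therefore takes order $p^{k+1}$ columns. For covariates in $\{-1,0,1\}$, that many columns attain the rate $\lambda+\Delta^2$, and $2p$ columns attain it if they may depend on the outcomes. For $\Delta\gtrsim m^{-1/4}$, the term $\Delta^2$ persists under every outcome-independent norm penalty on the cluster intercepts, even with oracle tuning, provided the fitted intercepts stay below a small constant in mean absolute value.

## 1 Introduction

A regression on clustered data can mistake differences between clusters for effects of the covariates. Ye et al. (2026) call the resulting bias of the LASSO *target shift*. Their remedy, GSHEL, adds separately penalized columns that are constant within clusters. The default columns are cluster means, as in Mundlak (1978), but their theory allows any dictionary computed from the covariates alone.

Their guarantees depend on the size $\Delta$ of the heterogeneity that a sparse combination of these columns leaves unexplained. For fixed sparsity and penalties of order $\lambda$, their Theorem 2 bounds the $\ell_1$ error by $O_p(\lambda+\Delta^2/\lambda)$. Their Proposition 2 bounds the shift of the population target by $O(\Delta)$. Unless one assumes that the residual is weakly aligned with the design, the oracle rate is thus guaranteed only for $\Delta=O(\lambda)$. We ask whether a cleverer dictionary or tuning rule can do better for binary outcomes.

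Particular adjustments are known to be biased in this setting. Ignoring a random intercept attenuates logistic slopes (Zeger et al., 1988), and fitting every intercept creates an incidental parameter problem (Neyman and Scott, 1948; Chamberlain, 1980). Adding cluster means can also leave a bias (Goetgeluk and Vansteelandt, 2008; Brumback et al., 2010), as can combining them with regularized intercepts (Bai et al., 2024). Those findings concern specified estimators. Lower bounds over whole families of penalties are available in linear regression (Zhang et al., 2017; Kelner et al., 2021; Celentano and Montanari, 2022), and Kelner et al. (2023) construct large LASSO dictionaries for ill-conditioned linear designs. We know of no earlier lower bound that holds over all dictionaries for the cluster effects. The designs in our bounds are well conditioned.

We find two obstructions. The first concerns dictionary size. To cancel the first-order effect of $\Delta$, a dictionary should represent certain weighted cluster means, whose weights depend on the unknown active set. We show that a normalized dictionary penalized above the noise level needs order $p^{k+1}$ columns to keep the oracle rate when $\lambda\ll\Delta\le(\log m)^{-3/2}$. This is the number of ways to choose an active set and one further covariate. For covariates in $\{-1,0,1\}$, that number suffices and extends the oracle rate to $\Delta=O(\sqrt\lambda)$. A pilot fit reduces the number to $2p$, so the cost comes from outcome independence.

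The second obstruction shows that $\sqrt\lambda$ is the limit. One might hope to tune the penalty so that attenuation and incidental parameter bias cancel. For $k\ge2$ and $\Delta\gtrsim m^{-1/4}$, we show that every norm penalty has an instance on which, with constant probability, the whole solution path fails. Each fit on the path either has slope error at least of order $\Delta^2$ or has intercepts of at least constant average size.

Several ingredients are borrowed. The first lower bound adapts the parity counting used for statistical queries (Blum et al., 1994). The upper bound uses Neyman orthogonality with Fisher weights, as in Belloni et al. (2016); see Bonhomme et al. (2024) for incidental parameters. Our large dictionary is analogous to the brute-force dictionary discussed by Kelner et al. (2023). The second lower bound starts from the classical fact that small symmetric heterogeneity changes a distribution only at second order (Cox, 1983).

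Section 2 introduces the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

## 2 Synthetic adjustment and Fisher-weighted cluster means

### 2.1 Model and notation

There are $m$ clusters of size $n\ge2$, and $N=mn$. The covariates $X_{ij}\in\mathbb R^p$ are fixed, with cluster means $\bar X_i$ and deviations $\xi_{ij}=X_{ij}-\bar X_i$. Put $b(\eta)=\log(1+e^\eta)$, $\mu=b'$ and $v=b''$. The outcomes are independent, with
$$Y_{ij}\sim\mathrm{Bernoulli}\{\mu(\eta^*_{ij})\},\qquad \eta^*_{ij}=X_{ij}^\top\beta^0+\alpha_i,\qquad \alpha_i=\bar X_i^\top\gamma^0+\delta_i. \tag{1}$$
The target is $\beta^0$, and the fixed vector $\delta$ is the residual heterogeneity. For a sparsity level $k\ge1$ and $a\in\mathbb R^m$, write
$$\lambda=\sqrt{\frac{\log p}{m}},\qquad P=\binom p{k+1},\qquad \|a\|_{\rm av}=\frac1m\sum_{i=1}^m|a_i|.$$

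### 2.2 The GSHEL estimator and gauge penalties

Let
$$\mathcal L_N(\beta,a)=\frac1N\sum_{i,j}\big\{b(X_{ij}^\top\beta+a_i)-Y_{ij}(X_{ij}^\top\beta+a_i)\big\}.$$
Given a dictionary $B\in\mathbb R^{m\times p_0}$, GSHEL solves
$$(\hat\beta,\hat\gamma)\in\arg\min_{\beta,\gamma}\ \mathcal L_N(\beta,B\gamma)+\lambda_1\|\beta\|_1+\lambda_2\|\gamma\|_1. \tag{2}$$

Our second lower bound covers a wider family. A *gauge* is a convex, positively homogeneous function $\rho:\mathbb R^m\to[0,\infty]$ with $\rho(0)=0$. Consider
$$(\hat\beta,\hat a)\in\arg\min_{\beta,\ a:\,\rho(a)<\infty}\ \mathcal L_N(\beta,a)+\lambda_1\|\beta\|_1+\lambda_2\rho(a). \tag{3}$$
GSHEL is the case $\rho_B(a)=\min\{\|\gamma\|_1:B\gamma=a\}$, with $\hat a=B\hat\gamma$. Weighted, group and fused penalties are gauges too, and unpenalized columns are allowed. Ridge-penalized intercepts are covered because each ridge fit solves (3) with $\rho=\|\cdot\|_2$ for some $\lambda_2$.

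### 2.3 Fisher-weighted means and two dictionaries

A small change in $a_i$ moves the score of covariate $l$ in proportion to $\sum_jv(\eta_{ij})X_{ij,l}$. It moves the residual sum of cluster $i$ in proportion to $\sum_jv(\eta_{ij})$. The ratio is the Fisher-weighted cluster mean
$$w_{il}(\eta)=\frac{\sum_jv(\eta_{ij})X_{ij,l}}{\sum_jv(\eta_{ij})},\qquad w_l(\eta)=\big(w_{il}(\eta)\big)_{i\le m}. \tag{4}$$
If the dictionary represents $w_l(\eta^*)$, its optimality conditions protect the $l$th score to first order. In the linear model $v$ is constant and (4) is the ordinary cluster mean. In the logistic model it depends jointly on covariate $l$ and on all the active covariates. This suggests two constructions.

The *cell dictionary* applies to covariates in $\{-1,0,1\}$. It has one column for each set $T$ of $k+1$ covariates and each possible $n\times(k+1)$ array of their values. That column indicates the clusters in which $(X_{ij,l})_{j\le n,\,l\in T}$ equals the array. There are $3^{n(k+1)}P$ columns, and none uses the outcomes.

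The *pilot dictionary* applies to any bounded covariates. First minimize $\mathcal L_N\big(\beta,(\bar X_i^\top\gamma)_i\big)$ over $\|\beta\|_1+\|\gamma\|_1\le R$, with $R$ as in (A2) below, and let $\tilde\eta$ be the fitted linear predictor. The dictionary consists of the $p$ columns of cluster means and the $p$ columns $w_l(\tilde\eta)$.

## 3 Theoretical properties

### 3.1 Regularity conditions

Fix $n\ge2$, $k\ge1$, $R\ge3$ and $0<\kappa\le1/(16n)$. Positive constants $c$ and $C$ depend only on these four numbers and may change between occurrences. Throughout, $p$ is sufficiently large, $\lambda$ is sufficiently small, and $0<\Delta\le1$.

**(A1)** *Bounded design with a within-cluster restricted eigenvalue.* All $|X_{ij,l}|\le1$. The matrix $\Sigma=N^{-1}\sum_{i,j}\xi_{ij}\xi_{ij}^\top$ satisfies $u^\top\Sigma u\ge\kappa\|u_S\|_2^2$ whenever $|S|\le k$ and $\|u_{S^c}\|_1\le5\|u_S\|_1$.

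**(A2)** *Sparse approximation.* The parameters satisfy
$$|\mathrm{supp}\,\beta^0\cup\mathrm{supp}\,\gamma^0|\le k,\quad \|\beta^0\|_1+\|\gamma^0\|_1\le R,\quad \|\delta\|_\infty\le R,\quad m^{-1}\|\delta\|_2^2\le\Delta^2.$$

**(A3)** *Regular synthetic adjustment.* The dictionary depends only on $X$ and is normalized, meaning that each column has $\|B_h\|_2^2\le m$. Its penalty satisfies $\lambda_2\ge2\sqrt{\log(pp_0)/m}$.

Condition (A3) is an explicit version of the regime studied by Ye et al. (2026). It combines their outcome independence and normalization with a penalty that dominates the noise. When $p_0\ge p$, the threshold for $\lambda_2$ has the order they prescribe.

### 3.2 First-order shift under small dictionaries

**Theorem 1.** *There is a design with entries in $\{0,1\}$ that satisfies (A1) and has the following property. Let $B$ be any normalized, outcome-independent dictionary with $p_0$ columns, and suppose that*
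$$\tau_0:=\min\Big\{\Delta,\ \lambda\sqrt{P/p_0},\ (\log m)^{-3/2}\Big\}\ge C\lambda.$$
*Then there are parameters satisfying (A2), with $\gamma^0=0$, under which the following holds with probability at least $1-4/p$. For every $\lambda_1\ge0$ and every $\lambda_2$ allowed by (A3), every solution of (2) satisfies*
$$\|\hat\beta-\beta^0\|_1\ge c\,\tau_0.$$

In particular, if $p_0\le P/m$ and $C\lambda\le\Delta\le(\log m)^{-3/2}$, the error is at least $c\Delta$. The dictionary may use the entire design and unlimited computation. The bound holds simultaneously over the permitted penalties, so choosing among them from the data does not help.

The proof hides the heterogeneity in a parity of $k$ active covariates and one null covariate. A small dictionary is nearly orthogonal to some such parity. The curvature of the link nevertheless transfers that parity to the score of the null covariate.

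### 3.3 Oracle properties of the enriched dictionaries

**Theorem 2.** *Assume (A1), (A2) and $\Delta\le c$. There are constants $A_1,A_2$ such that, with $\lambda_1=A_1(\lambda+\Delta^2)$ and $\lambda_2=A_2\lambda$, every solution of (2) satisfies*
$$\|\hat\beta-\beta^0\|_1\le C(\lambda+\Delta^2)$$
*with probability at least $1-C/p$, in each of the following cases.*

*(I) The covariates lie in $\{-1,0,1\}$ and $B$ is the cell dictionary. In this case (A3) holds.*

*(II) $B$ is the pilot dictionary.*

The estimator is still (2), but the oracle rate now holds for $\Delta=O(\sqrt\lambda)$. No alignment condition is placed on $\delta$, and no eigenvalue condition is placed on the dictionary. The tuning does use the upper bound $\Delta$. Comparing part (II) with Theorem 1 shows the cost of outcome independence: order $p^{k+1}$ columns instead of $2p$.

### 3.4 Second-order shift under arbitrary tuning

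**Theorem 3.** *Let $k\ge2$ and $\Delta\ge Cm^{-1/4}$. There is a design with entries in $\{-1,0,1\}$ that satisfies (A1) and has the following property. For every gauge $\rho$ that does not depend on the outcomes, there are parameters satisfying (A2), with $\gamma^0=0$ and $\|\delta\|_\infty\le\Delta$, under which the following hold with probability at least $2/5$.*

*(I) For all $\lambda_1,\lambda_2\ge0$, every solution of (3) with $\|\hat a\|_{\rm av}\le c$ satisfies*
$$\|\hat\beta-\beta^0\|_1\ge c\Delta^2.$$

*(II) If $\rho=\rho_B$, every solution of (2) under (A3) satisfies the same bound, with no restriction on $\hat a$.*

Part (I) allows dictionaries of any size and scale. It covers cross-validation, and also an oracle that knows $\beta^0$ and inspects the whole path. The restriction on $\hat a$ is mild for small $\Delta$. The true intercepts are bounded by $\Delta$, so a fit that violates it misses them by a constant on average.

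The proof compares two populations that are overdispersed in different groups of clusters. Accurate slopes force the fitted intercepts to vary in the overdispersed group and to be nearly zero elsewhere. However, the two samples can be coupled to agree in all but an $O(\Delta^2)$ fraction of clusters. On samples that close, the more heavily penalized fit cannot acquire variation in a group where the other fit has almost none.

To combine the results, define $\mathcal R(p_0,\Delta)$ as the infimum of those $t$ for which some GSHEL procedure satisfies
$$\Pr\big(\|\hat\beta-\beta^0\|_1>t\big)\le1/3$$
for all designs with entries in $\{-1,0,1\}$ obeying (A1) and all parameters obeying (A2). The procedure must satisfy (A3) and use at most $p_0$ columns. Its penalties may depend on the data and on $\Delta$.

**Corollary 1.** *Let $k\ge2$ and $\Delta\le(\log m)^{-3/2}$.*

*(I) For every $p_0\ge1$,*
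$$\mathcal R(p_0,\Delta)\ge c\Big[\lambda+\Delta^2+\min\big\{\Delta,\ \lambda\sqrt{P/p_0}\big\}\Big].$$

*(II) If $p_0\ge3^{n(k+1)}P$, then $\mathcal R(p_0,\Delta)\asymp\lambda+\Delta^2$.*

In this setting, the requirement $\Delta=O(\lambda)$ of Ye et al. (2026) is therefore necessary for a uniform oracle rate whenever $p_0=o(p^{k+1})$. With a sufficiently large multiple of $p^{k+1}$ columns, the necessary and sufficient condition becomes $\Delta=O(\sqrt\lambda)$. Further columns do not improve the rate.

## 4 Discussion

For logistic regression, outcome-independent synthetic adjustment can be improved from first order to second order in the residual heterogeneity. Under (A3), the improvement takes a dictionary comparable in size to an exhaustive search over models, and second order is the limit.

*Penalty functions.* Theorem 3 uses homogeneity to order the penalties along a path. It does not cover nonconvex penalties, or penalties whose shape depends on the outcomes or the slopes, such as that of Bester and Hansen (2009). We do not know whether the restriction on $\|\hat a\|_{\rm av}$ in part (I) can be removed.

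*Dictionary size.* Theorem 1 does not cover values of $\lambda_2$ below the threshold in (A3). We also have no upper bound matching the term $\lambda\sqrt{P/p_0}$ in the window $P\lambda^2/\Delta^2\ll p_0\ll P$. Our constants depend on $k$ and $n$, and we make no claim when these grow.

*Other estimators.* The obstructions belong to the method rather than the model. Conditioning on cluster totals removes the intercepts from the logistic likelihood exactly (Chamberlain, 1980). Our results favor that approach when substantial heterogeneity may remain, and the pilot dictionary when a synthetic adjustment is wanted and the residual is small.

---

# Supplementary Material

## A Proofs

### A.1 Preliminaries

Write $u=\hat\beta-\beta^0$, $\epsilon_{ij}=Y_{ij}-\mathrm EY_{ij}$ and $Y_{i+}=\sum_jY_{ij}$. The function $v$ is even, decreases in $|\eta|$, and satisfies $v\le1/4$ and $|v'|\le v$.

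*Optimality conditions.* Define
$$U(\beta,a)=\frac1N\sum_{i,j}X_{ij}\{Y_{ij}-\mu(X_{ij}^\top\beta+a_i)\},\qquad r_i(\beta,a)=\frac1N\sum_j\{Y_{ij}-\mu(X_{ij}^\top\beta+a_i)\}.$$
Let $\hat U$ and $\hat r$ be their values at a solution of (3). For some subgradient $\hat z$ of $\|\cdot\|_1$ at $\hat\beta$,
$$\hat U=\lambda_1\hat z,\qquad \hat a^\top\hat r=\lambda_2\rho(\hat a),\qquad a^\top\hat r\le\lambda_2\rho(a)\ \text{ whenever }\rho(a)<\infty. \tag{S1}$$
The last two statements follow from $(a-\hat a)^\top\hat r\le\lambda_2\{\rho(a)-\rho(\hat a)\}$, by first taking $a=0$ and $a=2\hat a$.

*Noise.* Suppose the clusters are independent and fixed weights satisfy $\sum_i\max_jc_{ij}^2\le m$. Hoeffding's inequality, applied to the cluster contributions, gives
$$\Pr\Big(\Big|\frac1N\sum_{i,j}c_{ij}\epsilon_{ij}\Big|>x\Big)\le2e^{-2mx^2}. \tag{S2}$$
Hence, for a fixed normalized $B$, with probability at least $1-4/p$,
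$$\max_l\Big|\frac1N\sum_{i,j}X_{ij,l}\epsilon_{ij}\Big|\le\lambda,\qquad \max_h\Big|\frac1N\sum_{i,j}B_{ih}\epsilon_{ij}\Big|\le\sqrt{\frac{\log(pp_0)}m}. \tag{S3}$$

*Random designs.* Suppose a design has independent clusters, entries in $[-1,1]$, and $\mathrm E\Sigma\succeq I/(8n)$. With probability at least $0.9$, every entry of $\Sigma-\mathrm E\Sigma$ is at most $C\lambda$ in absolute value, by Hoeffding's inequality. On the cone in (A1), $\|u\|_1^2\le36k\|u_S\|_2^2$. Since $\lambda$ is small, (A1) holds on this event.

*Response of a cluster to its intercept.* Let
$$\phi_i(x)=\sum_j\{\mu(X_{ij}^\top\beta^0+x)-\mu(X_{ij}^\top\beta^0)\},\qquad v_0=v(4).$$
Each $\phi_i$ is increasing and vanishes at zero. If $\|\beta^0\|_1\le3$, then $\phi_i'\ge nv_0$ on $[-1,1]$.

**Lemma 1.** *Suppose $|X_{ij,l}|\le1$, $\|\beta^0\|_1\le3$ and $\|B^\top r(\beta^0,0)\|_\infty\le\lambda_2$. Any solution of (2) with $\|u\|_1\le2v_0$ satisfies $\|\hat a\|_{\rm av}\le\|u\|_1/(2v_0)$.*

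*Proof.* By (S1), $\hat a^\top r(\beta^0,0)\le\lambda_2\rho_B(\hat a)=\hat a^\top\hat r$. Also, $N\{r_i(\beta^0,0)-\hat r_i\}$ differs from $\phi_i(\hat a_i)$ by at most $n\|u\|_1/4$. With $M=\|\hat a\|_{\rm av}$, it follows that
$$\frac1N\sum_i\hat a_i\phi_i(\hat a_i)\le\frac{M\|u\|_1}4.$$
We have $x\phi_i(x)\ge nv_0x^2/(1+|x|)$, and $x^2/(1+x)$ is convex on $[0,\infty)$. By Jensen's inequality, the left side is at least $v_0M^2/(1+M)$. Thus $M/(1+M)\le\|u\|_1/(4v_0)\le1/2$. This gives $M\le1$, and then the claim. ∎

### A.2 Proof of Theorem 1

We use the following consequence of the restricted isometry theorem for bounded orthonormal systems (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.32). Evaluate $P$ orthonormal functions, each bounded by one in absolute value, at $m$ independent draws from the underlying probability measure. If $m\ge Cs\log^2(4s)\log(9m)\log(8P)$, then with probability at least $0.9$ every submatrix of at most $s$ columns of the resulting $m\times P$ matrix has operator norm at most $\sqrt{2m}$.

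*Step 1: a nonzero interaction.* Define
$$f(\eta)=\frac{v(\eta)}{v(\eta)+(n-1)/4},\qquad \nu(\theta)=2^{-k-1}\sum_{j=0}^k(-1)^{k-j}\binom kjf(j\theta).$$
The function $\nu$ is real analytic and tends to $(-1)^k2^{-k-1}/n\ne0$ as $\theta\to\infty$. Its zeros are therefore isolated. Fix $\theta\in(0,1/k]$ with $\nu:=\nu(\theta)\ne0$.

*Step 2: the design.* Let $X_{i1,l}=Z_{il}$ be independent Bernoulli$(1/2)$ variables, and let $X_{ij}=0$ for $j\ge2$. For each set $T$ of $k+1$ covariates, put
$$l_T=\max T,\qquad \chi_{T,i}=\prod_{l\in T}(2Z_{il}-1),\qquad \eta_{T,i}=\theta\sum_{l\in T\setminus\{l_T\}}Z_{il}.$$
Each of the following holds with probability at least $0.9$.

(a) Condition (A1) holds. Indeed, $\mathrm E\Sigma=\frac{n-1}{4n^2}(I+\mathbf 1\mathbf 1^\top)\succeq I/(8n)$.

(b) Any $s$ or fewer of the vectors $\chi_T$ form a matrix of operator norm at most $\sqrt{2m}$, where $s=\lfloor c_0m/(\log^3m\,\log p)\rfloor$ and $c_0$ is a small constant. This is the cited theorem, since parities are orthonormal.

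(c) For all $T$ and all $l\in T$,
$$\Big|\frac1m\sum_iZ_{il}\chi_{T,i}f(\eta_{T,i})-\nu\,1\{l=l_T\}\Big|\le C\lambda.$$
For $l=l_T$, each summand has mean $\nu$. For other $l\in T$ it has mean zero, because it contains the independent centered factor $2Z_{il_T}-1$. Hoeffding's inequality and a union bound over $(k+1)P$ pairs give the claim.

Fix a design satisfying (a)–(c).

*Step 3: a parity that the dictionary misses.* Let $\tau=c_1\tau_0$. We choose $c_1$ small, and afterwards the constant in the hypothesis $\tau_0\ge C\lambda$ large. In particular, $\tau\ge\lambda$. Since $\tau\le c_1(\log m)^{-3/2}$, taking $4c_1^2\le c_0$ ensures $s\ge2\tau^2/\lambda^2$.

Say that column $B_h$ *detects* $T$ if $\tau|B_h^\top\chi_T|>m\lambda$. Take any $j$ sets detected by $B_h$, with $1\le j\le s$. By (b),
$$j(m\lambda/\tau)^2<2m\|B_h\|_2^2\le2m^2,$$
so $j<2\tau^2/\lambda^2\le s$. Each column therefore detects fewer than $2\tau^2/\lambda^2$ sets. The whole dictionary detects fewer than $2p_0\tau^2/\lambda^2\le2c_1^2P<P$ sets. Fix an undetected $T$.

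*Step 4: the parameters.* Let $\beta^0$ equal $\theta$ on $S=T\setminus\{l_T\}$ and zero elsewhere, and let $\gamma^0=0$. Define $\delta_i$ by
$$\phi_i(\delta_i)=\tau\chi_{T,i}.$$
If $c_1\le nv_0$, the solution exists and $|\delta_i|\le\tau/(nv_0)\le\Delta$. Thus (A2) holds.

Work on the event (S3). We have $\mathrm E\,r(\beta^0,0)=\tau\chi_T/N$, and $T$ is undetected. Consequently
$$\|B^\top r(\beta^0,0)\|_\infty\le\lambda+\sqrt{\log(pp_0)/m}\le\lambda_2,$$
so Lemma 1 applies for every permitted $\lambda_2$.

Since $\phi_i'(0)=v(\eta_{T,i})+(n-1)/4$, Taylor expansion gives $\delta_i=\tau\chi_{T,i}/\phi_i'(0)+O(\tau^2)$ and
$$\mu(\eta_{T,i}+\delta_i)-\mu(\eta_{T,i})=\tau\chi_{T,i}f(\eta_{T,i})+O(\tau^2).$$
By (c) and (S3), for $l\in T$,
$$U_l(\beta^0,0)=\frac{\tau\nu}n\,1\{l=l_T\}+O(\tau^2+\lambda).$$
Our choice of constants makes the remainder at most $\tau|\nu|/(4n)$. For any $l\in S$, therefore,
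$$|U_{l_T}(\beta^0,0)|-|U_l(\beta^0,0)|\ge\frac{\tau|\nu|}{2n}. \tag{S4}$$

*Step 5: the error.* If $\|u\|_1>\min(2v_0,\theta/2)$, the conclusion holds because $\tau_0\le1$. Otherwise $\hat\beta_l\ne0$ for $l\in S$, and (S1) gives $|\hat U_{l_T}|\le\lambda_1=|\hat U_l|$. By Lemma 1,
$$\|\hat U-U(\beta^0,0)\|_\infty\le\tfrac14\big(\|u\|_1+\|\hat a\|_{\rm av}\big)\le C\|u\|_1.$$
The left side of (S4) is then at most $2C\|u\|_1$. Hence $\|u\|_1\ge c\tau_0$. ∎

### A.3 Proof of Theorem 2

Put $\omega=\lambda+\Delta^2$, $S=\mathrm{supp}\,\beta^0$ and $\mu^*_{ij}=\mu(\eta^*_{ij})$. Note that $|\eta^*_{ij}|\le2R$. Define the Kullback–Leibler divergences
$$K_{ij}(\eta)=b(\eta_{ij})-b(\eta^*_{ij})-\mu^*_{ij}(\eta_{ij}-\eta^*_{ij}),\qquad K(\eta)=\frac1N\sum_{i,j}K_{ij}(\eta).$$
Up to an additive term free of $\eta$, the loss at the predictor $\eta$ is $K(\eta)-N^{-1}\sum_{i,j}\epsilon_{ij}\eta_{ij}$. The predictor $\eta^0_{ij}=\eta^*_{ij}-\delta_i$ has $K(\eta^0)\le\Delta^2/8$.

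Differentiating (4) gives
$$\frac{\partial w_{il}}{\partial\eta_{ij}}=\frac{v'(\eta_{ij})(X_{ij,l}-w_{il})}{\sum_{j'}v(\eta_{ij'})}.$$
Since $|v'|\le v$ and $|w_{il}|\le1$,
$$|w_{il}(\eta)-w_{il}(\eta')|\le2\max_j|\eta_{ij}-\eta'_{ij}|. \tag{S5}$$

*Step 1: properties of the dictionaries.* We show that there are constants $L$ and $A_2$ such that the following hold with probability at least $1-C/p$.

(i) There is $\pi_0$ with $\|\pi_0\|_1\le L$ and $B\pi_0=(\bar X_i^\top\gamma^0)_i$.

(ii) For each $l$, there is $\pi_l$ with $\|\pi_l\|_1\le L$ and $m^{-1}\|B\pi_l-w_l(\eta^*)\|_2^2\le L\omega$.

(iii) The two maxima in (S3) are at most $\lambda$ and $A_2\lambda$, respectively.

For the cell dictionary, take a set $T$ of size $k+1$ containing $l$ and the supports of $\beta^0$ and $\gamma^0$. Both $\bar X_i^\top\gamma^0$ and $w_{il}(\eta^0)$ are constant on each cell of $T$ and bounded by $R$. Each has an exact representation with $\ell_1$ norm at most $R3^{n(k+1)}$. By (S5), $|w_{il}(\eta^0)-w_{il}(\eta^*)|\le2|\delta_i|$. This proves (i) and (ii). Because $\log(pp_0)\le C\log p$, a large $A_2$ gives (A3), and (S3) gives (iii).

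For the pilot dictionary, (i) is immediate. By (S2), with probability at least $1-4/p$, the noise scores of all covariates and cluster means are at most $\lambda$. Comparing the pilot with $(\beta^0,\gamma^0)$ then gives $K(\tilde\eta)\le\Delta^2/8+2R\lambda$. Since both predictors are bounded by $2R$,
$$K(\tilde\eta)\ge\frac{v(2R)}{2N}\|\tilde\eta-\eta^*\|_2^2.$$
Together with (S5), this proves (ii), with $\pi_l$ a coordinate vector.

It remains to bound the noise scores of the outcome-dependent columns. Let
$$V_l^\pm=\sup_\eta\ \pm\frac1N\sum_iw_{il}(\eta)\sum_j\epsilon_{ij},$$
where $\eta$ ranges over the pilot's feasible predictors. Maurer's (2016) contraction inequality states that, for functions $h_i:\mathbb R^n\to\mathbb R$ with Euclidean Lipschitz constant $\ell$ and independent fair signs $\sigma_i,\sigma_{ij}$,
$$\mathrm E\sup_\eta\sum_i\sigma_ih_i(\eta_{i1},\ldots,\eta_{in})\le\sqrt2\,\ell\ \mathrm E\sup_\eta\sum_{i,j}\sigma_{ij}\eta_{ij}.$$
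The last expectation is at most $R\sqrt{2N\log(4p)}$. Symmetrize $V_l^\pm$ and apply this inequality conditionally on $\epsilon$, with $\ell=2n$ by (S5). The result is $\mathrm EV_l^\pm\le C\lambda$. Changing the outcomes of one cluster changes $V_l^\pm$ by at most $1/m$. The bounded differences inequality gives $\Pr(V_l^\pm>\mathrm EV_l^\pm+\lambda)\le p^{-2}$, and a union bound proves (iii).

The rest of the proof is deterministic given (i)–(iii).

*Step 2: prediction error.* Let $\hat\eta$ be the fitted predictor, $\hat K=K(\hat\eta)$, and $E=\Delta^2/8+2L\lambda_2\le C\omega$. Take $A_1$ large enough that $\lambda_1\ge\max(E,2\lambda)$. The constants in Steps 2 and 3 do not depend on $A_1$. Comparison with $(\beta^0,\pi_0)$ yields
$$\hat K\le E+\tfrac12\lambda_1\|u\|_1+\lambda_1\big(\|\beta^0\|_1-\|\hat\beta\|_1\big).$$
Since $\hat K\ge0$, this gives $\|\hat\beta\|_1\le2+3R$, and so $\|u\|_1\le2+4R$. It also gives
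$$\hat K+\tfrac12\lambda_1\|u_{S^c}\|_1\le E+\tfrac32\lambda_1\|u_S\|_1. \tag{S6}$$

Put $d_{ij}=\hat\eta_{ij}-\eta^*_{ij}$ and $\zeta_i=\max_j|\xi_{ij}^\top u|\le2\|u\|_1$. The deviation of $d_{ij}$ from its cluster mean is $\xi_{ij}^\top u$, so some $j$ has $|d_{ij}|\ge\zeta_i/2$. The divergence $K_{ij}$ increases as its argument moves away from $\eta^*_{ij}$. For this $j$, it follows that $K_{ij}(\hat\eta)\ge v(2+6R)\zeta_i^2/8$. Summing over clusters gives $\hat K\ge c\,u^\top\Sigma u$.

If $\lambda_1\|u_S\|_1\le E$, then (S6) gives $\hat K\le5E/2$. Otherwise (S6) places $u$ in the cone of (A1), and
$$c\kappa\|u_S\|_1^2/k\le\hat K\le\tfrac52\lambda_1\|u_S\|_1,$$
so $\hat K\le C\lambda_1^2$. In both cases,
$$\hat K\le C(\omega+\lambda_1^2). \tag{S7}$$

*Step 3: cancelling the first-order term.* Write $\hat\mu_{ij}=\mu(\hat\eta_{ij})$. By (S1), $|(B\pi_l)^\top\hat r|\le L\lambda_2$. Subtract $(B\pi_l)^\top\hat r$ from $\hat U_l=\lambda_1\hat z_l$ and use (iii) to obtain
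$$\Big|\frac1N\sum_{i,j}\{X_{ij,l}-(B\pi_l)_i\}(\hat\mu_{ij}-\mu^*_{ij})+\lambda_1\hat z_l\Big|\le\lambda+2L\lambda_2.$$
We make two replacements in this average.

First replace $X_{ij,l}-(B\pi_l)_i$ by $\tilde X_{ij,l}=X_{ij,l}-w_{il}(\eta^*)$. Pinsker's inequality gives $2(\hat\mu_{ij}-\mu^*_{ij})^2\le K_{ij}(\hat\eta)$. By (ii) and the Cauchy–Schwarz inequality, the replacement costs at most $\sqrt{L\omega\hat K/2}\le L\omega+\hat K$.

Next replace $\hat\mu_{ij}-\mu^*_{ij}$ by $v(\eta^*_{ij})d_{ij}$. The integral form of Taylor's remainder and $|b'''|\le b''$ give
$$|\hat\mu_{ij}-\mu^*_{ij}-v(\eta^*_{ij})d_{ij}|\le K_{ij}(\hat\eta).$$
Since $|\tilde X_{ij,l}|\le2$, this costs at most $2\hat K$.

Now $d_{ij}-\tilde X_{ij}^\top u$ is constant within clusters, and $\sum_jv(\eta^*_{ij})\tilde X_{ij}=0$. The average has therefore become $(Hu)_l$, where $H=N^{-1}\sum_{i,j}v(\eta^*_{ij})\tilde X_{ij}\tilde X_{ij}^\top$. By (S7),
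$$\|Hu+\lambda_1\hat z\|_\infty\le C(\omega+\lambda_1^2). \tag{S8}$$

*Step 4: estimation error.* Take $A_1$ large and then $\omega$ small, so that the right side of (S8) is at most $\lambda_1/2$. Take the inner product with $u$ and use $\hat z^\top u\ge\|u_{S^c}\|_1-\|u_S\|_1$. This gives
$$u^\top Hu+\tfrac12\lambda_1\|u_{S^c}\|_1\le\tfrac32\lambda_1\|u_S\|_1.$$
Centering at the ordinary mean minimizes a sum of squares, so $u^\top Hu\ge v(2R)\,u^\top\Sigma u$. Condition (A1) now yields
$$\|u\|_1\le4\|u_S\|_1\le\frac{6k\lambda_1}{\kappa\,v(2R)}.\qquad∎$$

### A.4 Proof of Theorem 3

*Step 1: the design and two populations.* Partition the clusters into groups $I_1,I_2,I_3$, each of size at least $m/4$. Let $X_{i2}=-X_{i1}$, and let $X_{ij}=0$ for $j\ge3$. The first three coordinates of $X_{i1}$ are
$$\big(1,\ 1\{i\in I_1\},\ 1\{i\in I_3\}\big),$$
and the others are independent fair signs. Then $\mathrm E\Sigma$ is block diagonal. One block is $2I/n$, and the other dominates
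$$\frac1{2n}\begin{pmatrix}3&1&1\\1&1&0\\1&0&1\end{pmatrix},$$
whose least eigenvalue is $(2-\sqrt3)/(2n)>1/(8n)$. Fix a realization satisfying (A1).

Take $\beta^0=(2,0,-1,0,\ldots,0)^\top$ and $\gamma^0=0$. Then $t_i=X_{i1}^\top\beta^0\in\{1,2\}$. For $h=1,2$, let $\mathbb P_h$ be the marginal law of $Y$ when the $\delta_i$ are independent and uniform on $\{-\Delta,\Delta\}$ for $i\in I_h$, and zero elsewhere. Clusters are independent under both laws.

Write $\langle x\rangle=\min(|x|,1)$ and define
$$g_i(x)=\mu(t_i+x)-\mu(-t_i+x)=\frac{\sinh t_i}{\cosh t_i+\cosh x}.$$
This function is even, and
$$q_i(x):=g_i(0)-g_i(x)=\tanh(t_i/2)\,\frac{\cosh x-1}{\cosh x+\cosh t_i}\asymp\langle x\rangle^2\qquad(x\in\mathbb R). \tag{S9}$$
In this design $\phi_i$ is odd, and $|\phi_i(x)|\le C\langle x\rangle$.

Let $c_*\in(0,1/2)$ be a small constant chosen below. The other constants in Steps 2–4 do not depend on it. Choose the constant in the hypothesis on $\Delta$ so that $m^{-1/2}\le c_*\Delta^2$.

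Let $G$ be the set of outcome arrays for which some solution of (3), at some $(\lambda_1,\lambda_2)$, satisfies
$$\|u\|_1\le c_*\Delta^2\quad\text{and}\quad\|\hat a\|_{\rm av}\le c_*.$$
For each $y\in G$, fix such penalties and such a solution, and call its intercept vector $a(y)$. Set $a(y)=0$ outside $G$. We will show that
$$\mathbb P_1(G)+\mathbb P_2(G)\le1.04. \tag{S10}$$

*Step 2: accurate slopes locate the overdispersion.* Let $Y\sim\mathbb P_h$. Then $\mathrm E(Y_{i1}-Y_{i2})=g_i(\delta_i)$, which does not depend on the random sign. By (S2), with probability at least $0.99$,
$$\max_{\ell=1,2,3}\Big|\frac1N\sum_{i\in I_\ell}\{Y_{i1}-Y_{i2}-g_i(\delta_i)\}\Big|\le2m^{-1/2}. \tag{S11}$$
Suppose (S11) holds and $Y\in G$. With $a=a(Y)$, put
$$D_\ell=\frac1N\sum_{i\in I_\ell}\{q_i(a_i)-q_i(\delta_i)\}.$$
Replacing $\hat\beta$ by $\beta^0$ changes each fitted probability by at most $\|u\|_1/4$. Hence $\hat U_1$, $\hat U_2$ and $\hat U_3$ equal $D_1+D_2+D_3$, $D_1$ and $D_3$, respectively, up to errors $O(c_*\Delta^2)$.

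Since $\hat\beta_3<0$, we have $\hat U_3=-\lambda_1$. On the other hand, $D_3\ge0$ because $\delta$ vanishes on $I_3$. It follows that $\lambda_1\le Cc_*\Delta^2$. The bounds $|\hat U_l|\le\lambda_1$ now give $|D_\ell|\le Cc_*\Delta^2$ for all three groups. For small $c_*$, (S9) yields
$$c\Delta^2\le\frac1N\sum_{i\in I_h}\langle a_i\rangle^2\le C\Delta^2,\qquad \frac1N\sum_{i\notin I_h}\langle a_i\rangle^2\le Cc_*\Delta^2. \tag{S12}$$

*Step 3: coupling.* The probability of each outcome pattern in a cluster has a bounded second derivative in the intercept. Its average over $\pm\Delta$ therefore differs from its value at zero by $O(\Delta^2)$. Couple $Y\sim\mathbb P_1$ and $Y'\sim\mathbb P_2$ maximally within each cluster and independently across clusters. The outcome vectors of cluster $i$ then satisfy $\Pr(Y_i\ne Y_i')\le C\Delta^2$.

Every pattern has probability at least $(1+e^3)^{-n}$, so also $\Pr(Y_i\ne Y'_i\mid Y')\le C\Delta^2$. The vector $a'=a(Y')$ is a function of $Y'$ with $\|a'\|_{\rm av}\le c_*$. Conditioning on $Y'$ and applying Markov's inequality gives, with probability at least $0.99$,
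$$\frac1N\sum_i|a_i'|\,|Y'_{i+}-Y_{i+}|\le Cc_*\Delta^2. \tag{S13}$$
The same holds with $a=a(Y)$ in place of $a'$. Let $\Omega$ be the event that (S11) and (S13) hold for both samples. Then $\Pr(\Omega)\ge0.96$.

*Step 4: on $\Omega$, the two samples cannot both lie in $G$.* Suppose they do, and use primes for the fit to $Y'$. The argument below is symmetric in the two samples, so assume $\lambda_2\le\lambda_2'$. By (S1),
$$a'^\top\hat r\le\lambda_2\rho(a')\le\lambda_2'\rho(a')=a'^\top\hat r'.$$
Moreover,
$$N(\hat r'_i-\hat r_i)=Y'_{i+}-Y_{i+}+\phi_i(a_i)-\phi_i(a_i')+O(c_*\Delta^2).$$
Put $J_i=a_i'\{\phi_i(a_i)-\phi_i(a_i')\}$. The last two displays, (S13) and $\|a'\|_{\rm av}\le1$ give
$$\frac1N\sum_iJ_i\ge-Cc_*\Delta^2. \tag{S14}$$

We now bound this sum from above. Let $F_i(x)=\int_0^xy\,\phi_i'(y)\,dy$. Because $\phi_i'$ is positive and has exponential tails, $F_i(x)\asymp\langle x\rangle^2$. The identity
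$$F_i(a_i)-F_i(a'_i)-J_i=\int_{a'_i}^{a_i}(y-a_i')\,\phi_i'(y)\,dy\ge0$$
shows that $J_i\le F_i(a_i)-F_i(a'_i)$. On $I_2$, the first sample has no overdispersion and the second does. By (S12),
$$\frac1N\sum_{i\in I_2}J_i\le Cc_*\Delta^2-c\Delta^2.$$

For the other clusters we use $J_i\le C\langle a_i'\rangle\langle a_i\rangle$. When $|a_i'|\le1$, this follows from $J_i\le a_i'\phi_i(a_i)$. When $|a'_i|>1$, it follows from $J_i\le F_i(a_i)$. By the Cauchy–Schwarz inequality and (S12),
$$\frac1N\sum_{i\notin I_2}J_i\le C\sqrt{c_*}\,\Delta^2.$$
Thus $N^{-1}\sum_iJ_i\le(C\sqrt{c_*}-c)\Delta^2$. This contradicts (S14) for small $c_*$. Hence $\Pr(Y\in G,\ Y'\in G)\le0.04$, which proves (S10).

*Step 5: conclusion.* Choose $h$ with $\mathbb P_h(G^c)\ge0.48$. Statement (I) holds on $G^c$.

For (II), let $B$ be normalized. Since $\phi_i$ is odd, $r(\beta^0,0)$ has mean zero under $\mathbb P_h$. By (S3), with probability at least $0.99$, the hypothesis of Lemma 1 holds for every $\lambda_2$ allowed by (A3). On that event, a solution with $\|u\|_1\le2v_0c_*\Delta^2$ has $\|\hat a\|_{\rm av}\le c_*$. As $2v_0<1$, such a solution would place $Y$ in $G$.

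Both statements therefore hold on a set of outcome arrays with $\mathbb P_h$-probability at least $0.47$. The law $\mathbb P_h$ is an average over sign vectors, so some fixed $\delta$ gives this set probability at least $0.47$. ∎

### A.5 Proof of Corollary 1

The bound $\mathcal R\ge c\lambda$ is standard. On any admissible design, take $\alpha=0$ and let $\beta^0$ be $\lambda/\sqrt n$ times one of the $p$ coordinate vectors. These parameters are $2\lambda/\sqrt n$ apart in $\ell_1$. Each law has Kullback–Leibler divergence at most $N\lambda^2/(8n)=(\log p)/8$ from the law with $\beta^0=0$. By Fano's inequality, for large $p$, every estimator has error at least $\lambda/\sqrt n$ with probability at least $3/4$ under one of them.

If $\Delta\ge Cm^{-1/4}$, Theorem 3(II) gives $\mathcal R\ge c\Delta^2$. Otherwise $\Delta^2\le C\lambda$, and the same bound follows from the preceding paragraph.

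Under the hypothesis on $\Delta$, we have $\tau_0=\min\{\Delta,\lambda\sqrt{P/p_0}\}$, and using fewer columns cannot decrease this quantity. Theorem 1 gives $\mathcal R\ge c\tau_0$ when $\tau_0\ge C\lambda$, and the Fano bound gives it otherwise. Averaging the three lower bounds proves (I). Part (II) follows from (I) and Theorem 2(I). ∎
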